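# Sharp $\ell_1$ Recovery Thresholds for Ternary Sensor Censoring with Sparse Sensing Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract-*** **In the censoring protocol of Wu, Yang and Wang, a sensor projects a $K$-sparse signal in $\mathbb R^N$ onto a sparse $\pm1$ vector. It then sends the reading, sends one bit declaring that it missed the signal support, or stays silent. We ask how much each message is worth to the $\ell_1$ decoder. For sublinear sparsity, high SNR and sensing vectors with $\nu N/K$ nonzeros, we determine the required number of sensors, including the leading constant. The one-bit messages do not move the threshold of the original decoder, whatever weight they are given, and that threshold always exceeds the value $2K\log(N/K)$ for dense Gaussian sensing. Moving one absolute value in the decoder's penalty adds an explicit term to the reciprocal of the threshold constant. At $\nu=1$, the requirement falls from $2.35\,K\log(N/K)$ to $1.26\,K\log(N/K)$ sensors, of which 63% transmit. We also find the thresholds for exact noiseless recovery. A special case is the sharp, non-Gaussian phase transition of basis pursuit for very sparse random sign matrices.**

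# I. INTRODUCTION

*A. Overview*

Censoring saves energy in a sensor network by letting each node decide from its own reading whether to transmit [2]. Wu, Yang and Wang [1] combined it with compressive sensing. Their sensing vectors are sparse, so a small reading suggests that the vector missed the signal support, and one bit can report this. The fusion center (FC) adds these hard decisions to an $\ell_1$ program as a penalty. It is natural to ask how many sensors the program needs, and how many the hard decisions save.

The guarantees in [1] do not settle this. With $K_c$ nonzeros per sensing vector, Theorem 4.2 there supplies restricted isometry constants only above $1-K_c/N$, while Theorem 4.1 there needs one below $\sqrt2-1$. Moreover, the rows that reach the FC depend on the signal.

For uncensored Gaussian measurements and sublinear sparsity, basis pursuit has the threshold $2K\log(N/K)$ [3-4]. In the proportional regime, the Gaussian phase transition extends to many other matrices [5-7]. The Lasso keeps its Gaussian threshold under sparsification, but the proof in [8] needs a density much larger than $(\log\log N/\log N)^{1/3}$. Hard decisions are both frequent and informative when the density is of order $1/K$. At that density, $\ell_1$ guarantees are known for binary matrices [9-11], but without matching constants. The bounds of [12-13] concern unrestricted or maximum-likelihood decoding. We know of no sharp $\ell_1$ threshold for the ensemble of [1], even without censoring.

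*B. Paper Contribution*

Let $\nu$ be the mean overlap between a sensing vector support and the signal support.

1. We prove that the decoder of [1] has the sharp threshold $K\log(N/K)/C$, where $C<1/2$ is the value of a convex variational problem. The constant depends neither on the number of hard decisions nor on their weight. For the censoring rule designed in [1], it is an explicit Bessel series.

2. We penalize the coordinates covered by a hard decision, rather than their signed sum. This replaces $C$ by exactly $C+\kappa\nu e^{-\nu}$, where $\kappa$ is the probability that a sensor missing the support says so. The new constant can exceed the Gaussian value $1/2$.

3. We give the sharp thresholds for exact recovery by both decoders, and hence by ordinary basis pursuit.

Using zero readings to exclude coordinates is an established idea [14-15], and the exponent $\nu e^{-\nu}$ is familiar from the COMP rule in group testing [16]. Weighted $\ell_1$ decoding driven by local decisions appears in [17]. Our contribution is the exact thresholds.

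The converse follows the principle that a random polytope resembles a level set of a Cramér transform [18], in the form of an $\ell_1$ quotient property [19]. The inclusion in [19] loses constant factors, so we prove a sharp version for individual points. The direct part combines an inexact dual certificate, as in [20], with the expansion argument of [9].

Section II states the model. Sections III and IV analyze the two decoders. Section V evaluates the thresholds, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

The signal $\mathbf s\in\mathbb R^N$ has support $\mathcal T$ of size $K$. Sensor $i$ has a sensing vector $\mathbf\Phi_i$ with support $\mathcal A_i$ of size $K_c$, and computes

$$z_i=\mathbf\Phi_i^T(\mathbf s+\mathbf v_i)=\mathbf\Phi_i^T\mathbf s+e_i,\qquad 1\le i\le M. \tag{2.1}$$

Given $0\le\tau_1\le\tau_2$, put

$$\mathcal I=\{i:|z_i|>\tau_2\},\qquad \mathcal I_{-1}=\{i:|z_i|\le\tau_1\},\qquad \mathcal S=\mathcal I\cup\mathcal I_{-1}. \tag{2.2}$$

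Sensors in $\mathcal I$ send $z_i$, those in $\mathcal I_{-1}$ send a hard decision, and the others are silent. The FC knows the matrix $\mathbf\Phi$ with rows $\mathbf\Phi_i^T$, and a set subscript on $\mathbf\Phi$ selects rows. The decoder of [1] is

$$(D1)\quad \underset{\mathbf x}{\text{Minimize}}\ \|\mathbf x\|_1+\lambda\sum_{i\in\mathcal I_{-1}}\Big|\sum_{j\in\mathcal A_i}\Phi_{ij}x_j\Big|,\quad\text{subject to }\|\mathbf z_{\mathcal I}-\mathbf\Phi_{\mathcal I}\mathbf x\|_2\le\varepsilon .$$

We allow $\lambda=0$, which discards the hard decisions, and $\lambda=\infty$, which imposes them as equations. Write $L=\log(N/K)$, $\rho=K_c/N$ and $\sigma^2=K_c\sigma_v^2$. Logarithms are natural.

*Assumption 1:* The support $\mathcal T$ is uniform, and the nonzeros of $\mathbf s$ are i.i.d. $\mathcal N(0,1)$. Each $\mathcal A_i$ is uniform, the nonzeros of $\mathbf\Phi_i$ are fair signs, and $\mathbf v_i\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf I)$. All these choices are independent. □

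*Assumption 2:* As $N\to\infty$, we have $\log N\le K\le N^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$, and
$$K\rho\to\nu\in(0,\infty),\qquad M/(KL)\to\mu\in(0,\infty).\qquad\square$$

*Assumption 3:* We have $\sigma\to0$, $\tau_1\to0$, $\tau_2\to\tau\in[0,\infty)$ and $\Pr\{|e_i|\le\tau_1\}\to\kappa$. The case $\sigma=0$ is allowed. □

"With high probability" (w.h.p.) means with probability tending to one. A decoder *succeeds* if it has a minimizer w.h.p. and $\|\hat{\mathbf s}-\mathbf s\|_1=o_P(K)$ uniformly over its minimizers. It *fails* if, for some $c>0$, w.h.p. every minimizer has $\|(\hat{\mathbf s}-\mathbf s)_{\mathcal T}\|_1\ge cK$. Failure keeps both the relative $\ell_1$ error and the normalized squared error away from zero. We seek the value of $\mu$ that separates success from failure.

*Remarks:*

(i) The $e_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(\mathbf\Phi,\mathbf s)$. The SNR defined in [1] equals $K\rho/\sigma^2$, and it may diverge arbitrarily slowly.

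(ii) The rule of [1] with false-alarm probability $\beta$ and censoring rate $\alpha<(1-\beta)e^{-\nu}$ has $\tau_2=\sigma Q^{-1}(\beta/2)$. It satisfies Assumption 3 with $\tau=0$ and $\kappa=1-\beta-\alpha e^{\nu}$. □

## III. THRESHOLD OF THE ORIGINAL DECODER

Section III-A defines the threshold constant, Section III-B establishes the threshold, and Section III-C evaluates it for $\tau=0$.

*A. The Threshold Constant*

Define

$$\psi(u)=\sup_t\,(ut-\cosh t+1)=u\operatorname{asinh}u-\sqrt{1+u^2}+1. \tag{3.1}$$

The following heuristic explains this choice. An $\ell_1$ decoder fails when columns outside $\mathcal T$ can cheaply imitate a combination of columns inside $\mathcal T$. An entry of such a column has log-moment generating function close to $\rho(\cosh t-1)$. Shifting its mean to $y/K$ therefore costs about $\rho\psi(y/\nu)$ nats. Recovery should require a total cost above $L$, and a zero reading costs nothing.

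Let $X,X_1,X_2,\dots$ be i.i.d. $\mathcal N(0,1)$, and let $J\sim\text{Poisson}(\nu)$ be independent of them. Put

$$\xi=\{X_1,\dots,X_J\},\qquad Z=\sum_{k\le J}X_k,\qquad Z_f=\sum_{k\le J}f(X_k).$$

Call a bounded odd measurable function $f$ *admissible* if $E[f(X)\operatorname{sgn}X]=1$. Define

$$F(f)=\nu E\big[\psi(Z_f/\nu);\,|Z|>\tau\big],\qquad C=C(\nu,\tau)=\inf_{f\text{ admissible}}F(f). \tag{3.2}$$

Set $q=1$ if $\tau=0$, and $q=\Pr\{|Z|>\tau\}$ otherwise. Since $Z$ is a mixture of centered, possibly degenerate Gaussians,

$$\Pr\{|a+Z|>\tau\}\ge q>0\qquad(a\ne0). \tag{3.3}$$

For a function $W$ of finite multisets, let $G_W(a)=\nu E\,W(\{a\}\cup\xi)$.

***Lemma 3.1:*** The infimum in (3.2) is positive and is attained by an admissible $f$. For $W=\operatorname{asinh}(Z_f/\nu)\mathbf 1\{|Z|>\tau\}$, there is $b>0$ such that

$$G_W(a)=b\operatorname{sgn}a\ \text{ for a.e. }a,\qquad C=b-\nu E(\cosh W-1). \tag{3.4}$$

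*[Proof]:* See Appendix A. □

*B. Sharp Threshold*

The next two lemmas will also serve in Section IV. Define

$$n_j=|\{i\in\mathcal I_{-1}:j\in\mathcal A_i\}|,\qquad d_j=|\{i\in\mathcal I:j\in\mathcal A_i\}|.$$

Let $\mathcal H$ be the $\sigma$-field generated by $\mathbf s$, the $e_i$ and the columns indexed by $\mathcal T$. It determines $\mathcal I$ and $\mathcal I_{-1}$.

***Lemma 3.2:*** Let $\mathbf y\in\mathbb R^M$ be $\mathcal H$-measurable, with $\|\mathbf y\|_\infty=o_P(L)$ and $\|\mathbf y\|_3^3=O_P(M)$. Suppose that $\frac\nu M\sum_{i\in\mathcal S}\psi(y_i/\nu)$ tends in probability to a constant $D$.

(a) If $\mu D<1$, then w.h.p. some $\mathbf u$ vanishing on $\mathcal T$ satisfies $\mathbf\Phi_{\mathcal S}\mathbf u=\mathbf y_{\mathcal S}$ and $\|\mathbf u\|_1\le(1+o_P(1))K$.

(b) If $\mu(D+\kappa\nu e^{-\nu})<1$, then w.h.p. some $\mathbf u$ vanishing on $\mathcal T\cup\{j:n_j>0\}$ satisfies $\mathbf\Phi_{\mathcal I}\mathbf u=\mathbf y_{\mathcal I}$ and the same norm bound.

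*[Proof]:* See Appendix B. □

***Lemma 3.3:*** Let $\|\mathbf x\|_{(\omega)}=\sum_j(1+\omega n_j)|x_j|$. Suppose that either $\omega=0$ and $\mu C>1$, or $\omega L\to\infty$ and $\mu(C+\kappa\nu e^{-\nu})>1$. For every sufficiently small $c_0>0$, the set $\mathcal B_0=\{j\in\mathcal T:d_j<c_0L\}$ has size $o_P(K)$. Moreover, there is $c>0$ such that w.h.p., for all $\mathbf x$,

$$c\|\mathbf x-\mathbf s\|_1\le\|\mathbf x\|_{(\omega)}-\|\mathbf s\|_1+\omega\sum_jn_j|s_j|+2\|\mathbf s_{\mathcal B_0}\|_1+\frac{\|\mathbf\Phi_{\mathcal I}(\mathbf x-\mathbf s)\|_1}{cL}. \tag{3.5}$$

*[Proof]:* See Appendix C. □

***Theorem 3.4:*** Let $\lambda\in[0,\infty]$ be arbitrary, possibly depending on $N$ and on the data.

(a) If $\mu C>1$ and $0\le\varepsilon=o_P(\sqrt M)$, then (D1) succeeds.

(b) If $\mu C<1$, then (D1) fails for every $\varepsilon$. So does every decoder whose output $\hat{\mathbf s}$ has least $\ell_1$-norm among the vectors $\mathbf x$ with $\mathbf\Phi_{\mathcal S}\mathbf x=\mathbf\Phi_{\mathcal S}\hat{\mathbf s}$.

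*[Proof]:* See Appendix D. □

Part (a) includes the radius $\varepsilon=\sigma\sqrt{|\mathcal I|}$ used in [1]. Part (b) includes the minimization of $\|\mathbf x\|_1$ plus any function of $\mathbf\Phi_{\mathcal S}\mathbf x$, convex or not.

*C. Closed-Form Expression*

***Theorem 3.5:*** With $I_k$ the modified Bessel function of the first kind,

$$C(\nu,0)=2\nu e^{-\nu}\sum_{k\ge1}I_k(\nu)\,\psi(k/\nu),\qquad \frac12-\frac{3\nu+1}{24\nu^2}\le C(\nu,0)<\frac12. \tag{3.6}$$

Also, $C(\nu,\tau)\le C(\nu,0)$ for every $\tau$.

*[Proof]:* See Appendix E. □

Two consequences follow.

(1) Neither $\kappa$ nor $\lambda$ appears in $C$. For the rule of [1], the threshold is independent of $\alpha$ and $\beta$, and every hard decision could be withheld without changing it.

(2) For every finite $\nu$, (D1) needs strictly more sensors than Gaussian basis pursuit. For $\tau=0$, the gap closes as $\nu\to\infty$.

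## IV. SIGNAL RECONSTRUCTION USING THE HARD DECISIONS

Section IV-A modifies the decoder and gives its threshold. Section IV-B treats exact recovery.

*A. Modified Reconstruction Scheme*

A correct hard decision says that $K_c$ coordinates vanish, but (D1) uses only the fact that one signed sum of them vanishes. Moving the absolute value inside the sum gives

$$(D2)\quad \underset{\mathbf x}{\text{Minimize}}\ \|\mathbf x\|_1+\omega\sum_{i\in\mathcal I_{-1}}\sum_{j\in\mathcal A_i}|x_j|,\quad\text{subject to }\|\mathbf z_{\mathcal I}-\mathbf\Phi_{\mathcal I}\mathbf x\|_2\le\varepsilon .$$

The objective is the weighted norm $\|\mathbf x\|_{(\omega)}$, and the sensors are unchanged.

***Theorem 4.1:*** Let $\omega$ be deterministic, with $\omega L\to\infty$ and $\omega L\tau_1\to0$.

(a) If $\mu(C+\kappa\nu e^{-\nu})>1$, then (D2) with $\varepsilon=2\sigma\sqrt M$ succeeds.

(b) If $\mu(C+\kappa\nu e^{-\nu})<1$, then (D2) fails for every $\varepsilon$.

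*[Proof]:* See Appendix F. □

The second condition on $\omega$ limits the harm from incorrect hard decisions. If $\tau_1>0$, one may take $\omega=1/(L\sqrt{\tau_1})$. There are about $\kappa e^{-\nu}M$ hard decisions. Thus each supplies $K_c/N$ of the required $L$ nats to (D2), and none to (D1).

*B. Exact Recovery*

Exact recovery also requires every nonzero coordinate to appear in a transmitted reading.

***Theorem 4.2:*** Let $\sigma=\tau_1=\varepsilon=0$, $\tau_2=\tau$ and $(\log K)/L\to\vartheta$. Put $C_*=C$ for (D1) with any $\lambda$, and $C_*=C+\nu e^{-\nu}$ for (D2) with $\omega L\to\infty$. Define

$$\mu_*=\max\Big\{\frac1{C_*},\ \frac{\vartheta}{\nu q}\Big\}. \tag{4.1}$$

If $\mu>\mu_*$, then w.h.p. $\mathbf s$ is the unique minimizer. If $\mu<\mu_*$, then w.h.p. $\mathbf s$ is not a minimizer.

*[Proof]:* See Appendix G. □

*Remarks:*

(i) With $\tau=0$ and $\lambda=\infty$, (D1) is ordinary basis pursuit on all $M$ rows. Its threshold for this sparse ensemble is therefore

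$$M\sim\max\Big\{\frac{K\log(N/K)}{C(\nu,0)},\ \frac{K\log K}{\nu}\Big\}. \tag{4.2}$$

(ii) The FC could add the constraint $|\mathbf\Phi_i^T\mathbf x|\le\tau$ for each silent sensor. Almost surely these constraints are strict at $\mathbf s$, so by convexity they do not change (4.1). □

## V. NUMERICAL RESULTS

The table evaluates the series (3.6) for $\tau=0$ and $\kappa=1$. Counts are asymptotic thresholds in units of $K\log(N/K)$, not simulation outcomes. Gaussian basis pursuit needs 2 units of sensors, all of which transmit.

| $\nu$ | $C(\nu,0)$ | Sensors, (D1) | Sensors, (D2) | Real messages, (D1) | Real messages, (D2) |
|---|---|---|---|---|---|
| 0.2 | 0.282 | 3.54 | 2.24 | 0.64 | 0.41 |
| 0.5 | 0.377 | 2.65 | 1.47 | 1.04 | 0.58 |
| 1 | 0.425 | 2.35 | 1.26 | 1.49 | 0.80 |
| 2 | 0.455 | 2.20 | 1.38 | 1.90 | 1.19 |

The choice $\tau_1=\tau_2=\sqrt\sigma$ gives these parameters. The no-send region is then empty, so silence can signal the hard decision, and only a fraction $1-e^{-\nu}$ of the sensors transmit. At $\nu=1$, the tabulated values are also the exact-recovery thresholds whenever $K\le N^{0.55}$. The advantage over Gaussian sensing does not rest on numerical evaluation, since (3.6) gives $C(1,0)+e^{-1}\ge1/3+e^{-1}>1/2$.

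These results are consistent with the gains simulated in [1]. Those experiments use $K=5$, a fixed SNR and $M$ comparable to $N$, whereas here $M/N\to0$.

## VI. CONCLUSIONS

To first order, the one-bit messages of the ternary protocol give no benefit to an $\ell_1$ decoder that treats them as zero measurements. Treated as evidence about individual coordinates, they add exactly $\kappa\nu e^{-\nu}$ to the constant $C$. This allows censored sparse sensing to use fewer sensors, as well as fewer transmissions, than Gaussian basis pursuit. We have not determined the error at a fixed SNR, and we do not claim that (D2) is optimal among all decoders.

# APPENDIX

*A. Proof of Lemma 3.1*

The identity $k\Pr\{J=k\}=\nu\Pr\{J=k-1\}$ gives Mecke's formula

$$E[WZ_g]=E[g(X)G_W(X)]. \tag{A.1}$$

Put $m(f)=E[|Z_f|;|Z|>\tau]$. Since $|u|\le\psi(u)+1$, we have $m(f)\le F(f)+\nu$. Restricting to the events $\{J=1\}$ and $\{J=2,\ |X_1|\le\tau,\ X_2>2\tau\}$ gives

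$$m(f)\ge\Pr\{J=1\}\,E[|f(X)|;|X|>\tau],$$
$$m(f)\ge\Pr\{J=2\}\Big(\Pr\{X>2\tau\}E[|f(X)|;|X|\le\tau]-E[|f(X)|;|X|>\tau]\Big).$$

Hence

$$E|f(X)|\le c(\nu,\tau)\,m(f). \tag{A.2}$$

The functional $F$ is convex and continuous on the odd functions in Gaussian $L^2$. For $R>1$, weak compactness gives a minimizer $f$ among admissible functions with $|f|\le R$. Since $F(f)\le F(\operatorname{sgn})$, (A.2) yields $E|f(X)|\le b_0$, with $b_0$ independent of $R$.

Define $W$ from $f$ as in the statement. By (A.1), the gradient of $F$ at $f$ is the odd function $G=G_W$. The constraint value $1$ is interior to $[-R,R]$, so a Lagrange multiplier $b$ exists. For a.e. $a>0$,

$$G(a)=b\ \text{ if }|f(a)|<R,\qquad \pm(G(a)-b)\le0\ \text{ if }f(a)=\pm R. \tag{A.3}$$

Take $R>2b_0$. The set where $|f|\le2b_0$ has positive measure, and $|G(a)|\le|f(a)|+\nu b_0$. Hence $|b|\le(2+\nu)b_0$. If $f(a)=\pm R$, then (3.3) and $E|Z_f|\le\nu b_0$ give

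$$\pm G(a)\ge\nu\operatorname{asinh}\Big(\frac R{2\nu}\Big)\Big(q-\frac{2\nu b_0}R\Big)-\nu b_0 .$$

For large $R$, this contradicts (A.3). Therefore $G=b\operatorname{sgn}$ almost everywhere.

By (3.1) and (A.1), every admissible $g$ satisfies

$$F(g)\ge E[WZ_g]-\nu E(\cosh W-1)=b-\nu E(\cosh W-1), \tag{A.4}$$

with equality at $g=f$. This proves attainment and (3.4). If $F(f)=0$, then $m(f)=0$, which contradicts (A.2) and admissibility. Thus $b\ge C>0$. □

*B. Proof of Lemma 3.2*

Let $\xi_i=\{\Phi_{ij}s_j:j\in\mathcal A_i\cap\mathcal T\}$ and $J_i=|\xi_i|$. Since $\Pr\{J_i\ge r\}\le(K\rho)^r/r!$, every moment of $J_i$ is bounded and $\max_iJ_i=o_P(L)$. We first record two laws of large numbers.

***Lemma B.1:*** Let $H$ be a measurable function of finite multisets, bounded in modulus by a polynomial in the cardinality, with $H(\varnothing)=0$.

(a) In probability,
$$\frac1M\sum_{i\in\mathcal I}H(\xi_i)\to E[H(\xi);|Z|>\tau],\qquad \frac1M\sum_{i\in\mathcal I_{-1}}H(\xi_i)\to0,\qquad \frac{|\mathcal I_{-1}|}M\to\kappa e^{-\nu}.$$

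(b) For each $\zeta>0$, all but $o_P(K)$ indices $j\in\mathcal T$ satisfy, with $a=s_j$,
$$\Big|\frac1L\sum_{i\in\mathcal I:\,j\in\mathcal A_i}H(\Phi_{ij}\xi_i)-\mu\nu E\big[H(\{a\}\cup\xi);|a+Z|>\tau\big]\Big|\le\zeta .$$

*[Proof of Lemma B.1]:* The hypergeometric variable $J_i$ converges to $J$ in total variation. Two rows share an index of $\mathcal T$ with probability at most $K\rho^2\to0$. Hence $(\xi_1,\xi_2)$ converges in total variation to two independent copies of $\xi$.

On $\{J\ge1\}$ the sum $Z$ has a density. By Assumption 3, a row with $J_i\ge1$ therefore lies in $\mathcal I_{-1}$ with probability $o(1)$. Outside an event of probability $o(1)$, it lies in $\mathcal I$ exactly when $|\mathbf\Phi_i^T\mathbf s|>\tau$. A row with $J_i=0$ lies in $\mathcal I_{-1}$ exactly when $|e_i|\le\tau_1$. By uniform integrability, the means converge and the pairwise covariances vanish. Chebyshev's inequality gives (a).

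For (b), fix $j\in\mathcal T$. It lies in $(\mu\nu+o_P(1))L$ rows. Condition on column $j$, and delete $s_j$ from the multisets $\Phi_{ij}\xi_i$ of two such rows. The remainders converge in total variation to independent copies of $\xi$, independent of $s_j$. The same second-moment argument shows that $j$ violates the bound with probability $o(1)$. Markov's inequality then bounds the number of violations. □

Now condition on $\mathcal H$. Outside events of arbitrarily small probability, the hypotheses on $\mathbf y$ and the estimates on $\max_iJ_i$ and $|\mathcal I_{-1}|$ can be treated as deterministic. Let $\mathcal R=\mathcal S$ in case (a) and $\mathcal R=\mathcal I$ in case (b).

*Step 1: Independent columns.* Take i.i.d. uniform variables $U_{ij}\in[0,1]$ and fair signs $\epsilon_{ij}$, for $j\notin\mathcal T$. Generate row $i$ outside $\mathcal T$ by placing $\epsilon_{ij}$ at the $K_c-J_i$ indices with smallest $U_{ij}$.

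Put $\rho_\pm=\rho(1\pm L^{-2})$. Since $K_c$ grows at least as a power of $N$, the Chernoff bound shows that w.h.p. every row includes all $j$ with $U_{ij}\le\rho_-$ and excludes all $j$ with $U_{ij}>\rho_+$.

Call $j\notin\mathcal T$ *usable* if $U_{ij}\notin(\rho_-,\rho_+]$ for all $i\in\mathcal R$. In case (b), also require $U_{ij}>\rho_+$ for all $i\in\mathcal I_{-1}$. Columns are usable independently, with probability $1-o(1)$ in case (a) and $e^{-(\mu\kappa\nu e^{-\nu}+o(1))L}$ in case (b). So for some fixed $\delta>0$, their number satisfies w.h.p.

$$n\ge Ke^{(\mu D+2\delta)L}. \tag{B.1}$$

Given the usable set, the vectors $\boldsymbol\phi_j=(\epsilon_{ij}\mathbf 1\{U_{ij}\le\rho_-\})_{i\in\mathcal R}$ for usable $j$ are i.i.d., with a law $P$. Their entries are independent, symmetric, and nonzero with probability $p=\rho_-/(1-\rho_++\rho_-)\sim\rho$. W.h.p. they are the actual columns of $\mathbf\Phi_{\mathcal R}$, and in case (b) they have $n_j=0$.

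Put $\mathbf a=\mathbf y_{\mathcal R}/\nu$. Since $\nu/p\sim K$, it suffices to write $p\mathbf a$ as a combination of the $\boldsymbol\phi_j$ whose coefficients have $\ell_1$-norm at most $1+o_P(1)$.

*Step 2: An approximate representation.* Let $t_i=\operatorname{asinh}a_i$. Define a product law $\tilde P$ on $\{0,\pm1\}^{\mathcal R}$ by $\tilde P\{\phi_i=\pm1\}=pe^{\pm t_i}/2$. This is valid because $p\cosh t_i\le p(1+|a_i|)=o(L/K)=o(1)$. Its mean is $p\mathbf a$.

The likelihood ratio $\Lambda=d\tilde P/dP$ satisfies $\log\Lambda\le\sum_iY_i$, where

$$Y_i=t_i\phi_i-p(\cosh t_i-1)(1-|\phi_i|).$$

Direct calculation gives

$$\tilde EY_i\le p\psi(a_i)+p^2a_i^2,\qquad \widetilde{\operatorname{Var}}\,Y_i\le4pa_i^2(1+|a_i|).$$

The sum thus has mean at most $(\mu D+o(1))L$ and variance $O(L)$. Hence $\mathcal E=\{\Lambda\le e^{(\mu D+\delta)L}\}$ has $\tilde P(\mathcal E^c)=O(1/L)$. Set

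$$u_j=\frac{\Lambda(\boldsymbol\phi_j)\mathbf 1_{\mathcal E}(\boldsymbol\phi_j)}{n\tilde P(\mathcal E)}.$$

By (B.1), $0\le u_j\le2e^{-\delta L}/K$. Consequently $\sum_ju_j$ has mean one and variance $o(1)$. The vector $\sum_ju_j\boldsymbol\phi_j$ has mean $\bar{\boldsymbol\phi}=\tilde E[\boldsymbol\phi\mid\mathcal E]$, and

$$E\Big\|\sum_ju_j\boldsymbol\phi_j-\bar{\boldsymbol\phi}\Big\|_2^2\le\frac{2e^{-\delta L}}K\,\tilde E\big[\|\boldsymbol\phi\|_2^2\mid\mathcal E\big]=O\Big(\frac{Le^{-\delta L}}K\Big)=o(p).$$

Under $\tilde P$, the covariance matrix of $\boldsymbol\phi$ has norm at most $p(1+\|\mathbf a\|_\infty)$. Applying Cauchy-Schwarz in each direction gives

$$\|\bar{\boldsymbol\phi}-p\mathbf a\|_2=\frac{\|\tilde E[(\boldsymbol\phi-p\mathbf a)\mathbf 1_{\mathcal E^c}]\|_2}{\tilde P(\mathcal E)}\le2\sqrt{p(1+\|\mathbf a\|_\infty)\tilde P(\mathcal E^c)}=o(\sqrt p).$$

So the residual $\mathbf r=p\mathbf a-\sum_ju_j\boldsymbol\phi_j$ has $\|\mathbf r\|_2=o_P(\sqrt p)$.

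*Step 3: Removing the residual.* We use the matrix Chernoff inequality [21]. Suppose independent positive semidefinite $m\times m$ matrices have norms at most $R$, and their expected sum is at least $\theta\mathbf I$. Then their sum is at least $(\theta/2)\mathbf I$, except with probability at most $me^{-\theta/(8R)}$.

Apply this to $\boldsymbol\phi_j\boldsymbol\phi_j^T\mathbf 1\{\|\boldsymbol\phi_j\|_2^2\le L^2\}$. By sign symmetry and $Mp=O(L)$, each has expectation at least $(p/2)\mathbf I$. By (B.1), $np$ grows exponentially in $L$. Hence w.h.p. $\sum_j\boldsymbol\phi_j\boldsymbol\phi_j^T\succeq(np/4)\mathbf I$.

The solution of $\sum_ju_j'\boldsymbol\phi_j=\mathbf r$ with least Euclidean norm then obeys

$$\|\mathbf u'\|_1\le\sqrt n\,\|\mathbf u'\|_2\le2\|\mathbf r\|_2/\sqrt p=o_P(1).$$

The coefficients $u_j+u_j'$ give the required representation. □

*C. Proof of Lemma 3.3*

Each $d_j$ is at most a $\text{Binomial}(M,\rho)$ variable, and $\log N=O(L)$. So w.h.p. $\max_jd_j\le c_2L$ for a constant $c_2$. We also need the following expansion estimate.

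***Lemma C.1:*** For every $\gamma>0$ there is $\eta>0$ such that w.h.p., for all $\mathbf h$ and all sets $\mathcal B$ with $|\mathcal B|\le\eta K$,
$$\sum_{j\in\mathcal B}d_j|h_j|\le\|\mathbf\Phi_{\mathcal I}\mathbf h\|_1+\gamma L\|\mathbf h\|_1 .$$

*[Proof]:* Given after Step 3. □

Write $r(\mathbf h)=\|\mathbf\Phi_{\mathcal I}\mathbf h\|_1/L$.

*Step 1: A lower bound on the support.* Put $c_1=\frac12\mu\nu e^{-\nu}\min\{1,\nu\Pr\{|X|>2\tau\}\}$. Call $j\in\mathcal T$ *anchored* in either of these cases:

- $|s_j|>\tau$, and at least $c_1L$ rows in $\mathcal I$ meet $\mathcal T$ only in $j$.
- $|s_j|\le\tau$, and at least $c_1L$ rows in $\mathcal I$ meet $\mathcal T$ in a pair $\{j,k\}$ with $|s_k|>2\tau$.

By Lemma B.1(b), all but $o_P(K)$ indices of $\mathcal T$ are anchored. In particular, $|\mathcal B_0|=o_P(K)$ if $c_0\le c_1$.

Let $\mathbf h=\mathbf h'+\mathbf h''$, where the two parts are supported on anchored indices of the first and second kind. Summing over the corresponding rows gives

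$$r(\mathbf h)\ge c_1\|\mathbf h'\|_1,\qquad r(\mathbf h)\ge c_1\|\mathbf h''\|_1-c_2\|\mathbf h'\|_1 .$$

Thus $\|\mathbf h\|_1\le c_3r(\mathbf h)$, where $c_3=2/c_1+c_2/c_1^2$. For arbitrary $\mathbf h$ and any set $\mathcal G$ of anchored indices, it follows that

$$\|\mathbf h\|_1\le c_3r(\mathbf h)+c_4\|\mathbf h_{\mathcal G^c}\|_1,\qquad c_4=1+c_2c_3. \tag{C.1}$$

*Step 2: A certificate with few exceptions.* Let $C_*=C$ if $\omega=0$, and $C_*=C+\kappa\nu e^{-\nu}$ otherwise. Take $f,W,b$ from Lemma 3.1. Fix $\delta\in(0,1/2)$ with $\mu(C_*-\delta b)>1$, and put $\zeta=\delta/(4c_4)$.

The truncation $W_0=W\mathbf 1\{J\le J_0\}$ is bounded and odd, and $|G_{W_0}-G_W|\le\|f\|_\infty E[J+1;J\ge J_0]$. Fix $J_0$ so that this is at most $\zeta b/2$. Define

$$w_i=W_0(\xi_i)\quad(i\in\mathcal I),\qquad \mathbf p=\frac{\mathbf\Phi_{\mathcal I}^T\mathbf w}{\mu bL},\qquad V=\frac{\|W_0\|_\infty}{\mu b}.$$

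Then $|p_j|\le Vd_j/L$ and $|\mathbf p^T\mathbf h|\le Vr(\mathbf h)$.

Call $j\in\mathcal T$ *bad* if it is not anchored or if $|p_j-\operatorname{sgn}s_j|>\zeta$. By (3.4) and Lemma B.1(b), there are $o_P(K)$ such indices.

Call $j\notin\mathcal T$ *bad* if $|p_j|>1+\omega n_j-\delta$. Given $\mathcal H$, the entries of this column are independent and symmetric. They are nonzero with probabilities $\rho_i=(K_c-J_i)/(N-K)=(1+o_P(1))\rho$, uniformly in $i$. Markov's inequality for $\exp\{\mu bL(\pm p_j-\omega n_j)\}$ gives

$$\Pr\{j\text{ bad}\mid\mathcal H\}\le2\exp\Big\{-\mu bL(1-\delta)+\sum_{i\in\mathcal I}\rho_i(\cosh w_i-1)-\sum_{i\in\mathcal I_{-1}}\rho_i\big(1-e^{-\mu b\omega L}\big)\Big\}.$$

By Lemma B.1(a), $|W_0|\le|W|$ and (3.4), this is at most

$$2e^{-\mu(C_*-\delta b-o_P(1))L}=o_P(K/N).$$

So there are $o_P(K)$ bad indices in total.

*Step 3: Absorbing the exceptions.* Take any $c_0\le\min\{c_1,1/(2V)\}$. Let $\mathcal B$ consist of the bad indices with $d_j\ge c_0L$. Put $\mathcal G=\mathcal T\setminus(\mathcal B\cup\mathcal B_0)$ and $\mathcal O=(\mathcal G\cup\mathcal B)^c$. No index in $\mathcal G$ is bad. Since $d_j<c_0L$ implies $|p_j|\le1/2$, every $j\in\mathcal O$ has $|p_j|\le1+\omega n_j-\delta$.

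With $\mathcal T_1=\mathcal T\setminus\mathcal B_0$, define

$$\Delta(\mathbf h)=\sum_{j\in\mathcal T_1}h_j\operatorname{sgn}s_j+\sum_{j\notin\mathcal T_1}(1+\omega n_j)|h_j| .$$

Comparing with $\mathbf p^T\mathbf h$ coordinate by coordinate gives

$$\Delta(\mathbf h)\ge\delta\|\mathbf h_{\mathcal G^c}\|_1-\zeta\|\mathbf h\|_1-(2+Vc_2)\|\mathbf h_{\mathcal B}\|_1-Vr(\mathbf h).$$

Choose $\gamma=\zeta c_0/(2+Vc_2)$. Lemma C.1 gives, w.h.p., $c_0\|\mathbf h_{\mathcal B}\|_1\le r(\mathbf h)+\gamma\|\mathbf h\|_1$. Together with (C.1), this yields

$$\Delta(\mathbf h)\ge2\zeta\|\mathbf h\|_1-c_5r(\mathbf h)$$

for a constant $c_5$. Finally, for $\mathbf h=\mathbf x-\mathbf s$,

$$\|\mathbf x\|_{(\omega)}\ge\|\mathbf s_{\mathcal T_1}\|_1+\Delta(\mathbf h)-\sum_{j\in\mathcal B_0}(1+\omega n_j)|s_j| .$$

The last two displays prove (3.5). □

*[Proof of Lemma C.1]:* Define $\operatorname{col}(\mathcal U)=\sum_{i\le M}(|\mathcal A_i\cap\mathcal U|-1)_+$, and let $k=\lfloor\eta K\rfloor$. Suppose $|\mathcal U|=m\le3k$ and $3k\rho<1$. From $\Pr\{|\mathcal A_i\cap\mathcal U|\ge l\}\le(m\rho)^l/l!$ we get

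$$E\,(m\rho)^{-(|\mathcal A_i\cap\mathcal U|-1)_+}\le1+m\rho .$$

By Markov's inequality and a union bound, the probability that some such set has $\operatorname{col}(\mathcal U)>\gamma L|\mathcal U|/5$ is at most

$$\sum_{m=1}^{3k}\big[Ne^{M\rho}(3k\rho)^{\gamma L/5}\big]^m .$$

This tends to zero for small $\eta$. Assume from now on that no such set exists.

Choose $\mathcal U$ of size $2k$ containing $\mathcal B$ and the indices of the $k$ entries of $\mathbf h$ largest in modulus. For a row $i\in\mathcal I$ meeting $\mathcal U$, let $\Sigma_i$ and $m_i$ be the sum and maximum of $|h_j|$ over $\mathcal A_i\cap\mathcal U$. Then

$$\Sigma_i\le|\mathbf\Phi_i^T\mathbf h|+2(\Sigma_i-m_i)+\sum_{j\in\mathcal A_i\setminus\mathcal U}|h_j|. \tag{C.2}$$

Sum over these rows. The left side becomes $\sum_{j\in\mathcal U}d_j|h_j|$, and

$$\sum_i(\Sigma_i-m_i)\le\int_0^\infty\operatorname{col}(\{j\in\mathcal U:|h_j|>t\})\,dt\le\gamma L\|\mathbf h\|_1/5 .$$

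For $j\notin\mathcal U$, let $o_j$ count those of these rows that contain $j$. Any $k$-set $\mathcal V$ disjoint from $\mathcal U$ has $\sum_{j\in\mathcal V}o_j\le\operatorname{col}(\mathcal U\cup\mathcal V)\le3k\gamma L/5$. Since $|h_j|\le\|\mathbf h\|_1/k$ outside $\mathcal U$, we obtain $\sum_{j\notin\mathcal U}o_j|h_j|\le3\gamma L\|\mathbf h\|_1/5$. Substituting these bounds into the sum of (C.2) proves the claim. □

*D. Proof of Theorem 3.4*

(a) Set $y_i=e_i$ on $\mathcal I$, $y_i=-\mathbf\Phi_i^T\mathbf s$ on $\mathcal I_{-1}$, and $y_i=0$ elsewhere. Then $|y_i|\le|e_i|+\tau_1$. For every fixed $\delta>0$, Lemma 3.2(a) applies to $\mathbf y/\delta$ with $D=0$. Hence w.h.p. there is $\mathbf u$ with $\|\mathbf u\|_1=o_P(K)$ and

$$\mathbf\Phi_{\mathcal I}(\mathbf s+\mathbf u)=\mathbf z_{\mathcal I},\qquad\mathbf\Phi_{\mathcal I_{-1}}(\mathbf s+\mathbf u)=\mathbf 0 .$$

So (D1) is feasible, and every minimizer has $\|\hat{\mathbf s}\|_1\le\|\mathbf s\|_1+o_P(K)$, whatever the value of $\lambda$. Also,

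$$\|\mathbf\Phi_{\mathcal I}(\hat{\mathbf s}-\mathbf s)\|_1\le\sqrt M(\varepsilon+\|\mathbf e\|_2)=o_P(KL),\qquad\|\mathbf s_{\mathcal B_0}\|_1\le\sqrt{|\mathcal B_0|}\,\|\mathbf s\|_2=o_P(K). \tag{D.1}$$

Inequality (3.5) with $\omega=0$ gives success.

(b) Take $f$ from Lemma 3.1, and fix $\delta>0$ with $\mu F((1+\delta)f)<1$. Let $g_j=f(s_j)$, so that $\mathbf g$ is supported on $\mathcal T$. Put $\mathbf y=(1+\delta)\mathbf\Phi\mathbf g$. Since $|y_i|=O(J_i)$, Lemma B.1(a) shows that Lemma 3.2 applies with $D=F((1+\delta)f)$. Dividing by $1+\delta$, we obtain w.h.p. a vector $\mathbf u$ vanishing on $\mathcal T$ with

$$\mathbf\Phi_{\mathcal S}\mathbf u=\mathbf\Phi_{\mathcal S}\mathbf g,\qquad\|\mathbf u\|_1\le(1-3\delta')K,$$

where $\delta'>0$ is fixed.

By dominated convergence, $E[|X|-|X-tf(X)|]/t\to1$ as $t\downarrow0$. So for some fixed $t>0$, w.h.p.

$$\|\mathbf s\|_1-\|\mathbf s-t\mathbf g\|_1\ge(1-\delta')tK. \tag{D.2}$$

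The vector $\hat{\mathbf s}-t\mathbf g+t\mathbf u$ has the same image under $\mathbf\Phi_{\mathcal S}$ as $\hat{\mathbf s}$. Minimality of $\|\hat{\mathbf s}\|_1$ therefore gives

$$\|\hat{\mathbf s}_{\mathcal T}\|_1-\|\hat{\mathbf s}_{\mathcal T}-t\mathbf g\|_1\le t\|\mathbf u\|_1\le(1-3\delta')tK. \tag{D.3}$$

The left sides of (D.2) and (D.3) differ by at most $2\|(\hat{\mathbf s}-\mathbf s)_{\mathcal T}\|_1$. Hence $\|(\hat{\mathbf s}-\mathbf s)_{\mathcal T}\|_1\ge\delta'tK$. □

*E. Proof of Theorem 3.5*

Let $\tau=0$ and $f=\operatorname{sgn}$. For $a\ne0$, the associated function $W$ has

$$G_W(a)=\nu E\operatorname{asinh}\big((\operatorname{sgn}a+Z_f)/\nu\big),$$

which is a constant multiple of $\operatorname{sgn}a$. By the argument of (A.4), $f$ is optimal.

The variable $Z_f$ is the difference of two independent $\text{Poisson}(\nu/2)$ variables. Thus $\Pr\{Z_f=k\}=e^{-\nu}I_{|k|}(\nu)$, which gives the series. Since $\psi''(u)=(1+u^2)^{-1/2}$, we have $u^2/2-u^4/24\le\psi(u)<u^2/2$ for $u\ne0$. The bounds follow from $EZ_f^2=\nu$ and $EZ_f^4=3\nu^2+\nu$. Finally, $F$ is nonincreasing in $\tau$ because $\psi\ge0$. □

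*F. Proof of Theorem 4.1*

Given $J_i\ge1$, the reading $z_i$ is centered Gaussian with variance at least one. So $|z_i|\le\tau_1$ has conditional probability at most $\tau_1$. Given also $z_i$, each element of $\xi_i$ has expected modulus at most $1+|z_i|$. Hence $E\sum_{j\in\mathcal T}n_j(1+|s_j|)=O(M\tau_1)$, and

$$\omega\sum_{j\in\mathcal T}n_j(1+|s_j|)=o_P(K). \tag{F.1}$$

(a) W.h.p. $\mathbf s$ is feasible, so $\|\hat{\mathbf s}\|_{(\omega)}\le\|\mathbf s\|_{(\omega)}=\|\mathbf s\|_1+o_P(K)$. Now (3.5), (D.1) and (F.1) give success.

(b) Repeat Appendix D(b), choosing $\delta$ with $\mu(F((1+\delta)f)+\kappa\nu e^{-\nu})<1$ and using Lemma 3.2(b). The perturbation preserves $\mathbf\Phi_{\mathcal I}\hat{\mathbf s}$, and $\mathbf u$ is supported on coordinates of weight one. The weights on $\mathcal T$ add at most $t\|f\|_\infty\,\omega\sum_{j\in\mathcal T}n_j=o_P(K)$ to the right side of (D.3). Failure follows as before. □

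*G. Proof of Theorem 4.2*

Here $\kappa=1$, and almost surely no row in $\mathcal I_{-1}$ meets $\mathcal T$. Given $\mathbf s$, each $j\in\mathcal T$ has $d_j\sim\text{Binomial}(M,\rho q_j)$, where $q_j=\Pr\{i\in\mathcal I\mid j\in\mathcal A_i,\mathbf s\}$. Writing $\bar q(a)=\Pr\{|a+Z|>\tau\}$, we claim that

$$\max_{j\in\mathcal T}|q_j-\bar q(s_j)|=o_P(1). \tag{G.1}$$

If $\tau=0$, both terms equal one almost surely. Suppose $\tau>0$. Given $j\in\mathcal A_i$, the variable $\Phi_{ij}z_i-s_j$ is a sum of a hypergeometric number of randomly signed entries of $\mathbf s$, drawn without replacement from $\mathcal T\setminus\{j\}$. Using instead a $\text{Poisson}(\nu)$ number of draws with replacement from $\mathcal T$ changes its law by $o(1)$ in total variation, uniformly in $j$ and $\mathbf s$. By the Glivenko-Cantelli theorem, the resulting distribution function converges uniformly to that of $Z$. This proves (G.1).

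*Suppose $\mu>\mu_*$.* For $t>0$, the Chernoff bound, (3.3) and (G.1) give

$$\Pr\{\mathcal B_0\ne\varnothing\mid\mathbf s\}\le\exp\big\{L\big[\vartheta+tc_0-\mu\nu q(1-e^{-t})+o_P(1)\big]\big\}.$$

Choosing $t$ large and then $c_0$ small shows that w.h.p. $\mathcal B_0=\varnothing$. The signal is feasible with objective value $\|\mathbf s\|_1$. Apply (3.5) to any minimizer, taking $\omega=0$ for (D1). The right side is at most zero, so $\hat{\mathbf s}=\mathbf s$.

*Suppose $\mu<\mu_*$.* If $\mu C_*<1$, Theorem 3.4(b) or 4.1(b) applies. Otherwise $\mu\nu q<\vartheta$, and we fix $\delta>0$ with $\mu\nu(q+\delta)<\vartheta$.

Since $\bar q(a)\to q$ as $a\downarrow0$, (G.1) shows that w.h.p. a positive fraction of the indices in $\mathcal T$ have $q_j\le q+\delta$. Given $\mathbf s$, the expected number of these with $d_j=0$ is at least $e^{(\vartheta-\mu\nu(q+\delta)-o(1))L}$, which diverges. For distinct $j,k\in\mathcal T$,

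$$\Pr\{d_j=d_k=0\mid\mathbf s\}\le(1-\rho q_j-\rho q_k+\rho^2)^M\le e^{2M\rho^2}\Pr\{d_j=0\mid\mathbf s\}\Pr\{d_k=0\mid\mathbf s\}.$$

Because $\vartheta>0$, we have $M\rho^2=O(L/K)\to0$. By the second-moment method, w.h.p. some $j\in\mathcal T$ has $d_j=0$. This coordinate appears in no active row. Setting it to zero preserves feasibility and lowers either objective, so $\mathbf s$ is not a minimizer. □
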